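# One-Pass Backfitting: A Concurvity Threshold and an Oracle Property for Every Smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

We study backfitting for additive models when each observation is processed once, on arrival. We first show that the kernel version of the sequential backfitting algorithm of Gu and Lafferty has a phase transition. With two twice differentiable components, it attains the rate $n^{-4/5}$ if the maximal correlation $\rho$ of the covariates is below $3/5$, and only $n^{-2(1-\rho)}$ above. Our main result removes this obstruction for all smoothers at once. We give an algorithm, with constant cost per covariate and observation, whose partial residuals are close in law to the data of an oracle who knows the other components. The Kullback–Leibler divergence is $O(\log n)$ for the whole stream, $O(1)$ once any fixed initial fraction is dropped, and $o(1)$ in any polynomially shrinking window. Arbitrary univariate procedures therefore keep their rates and sharp constants in probability, and local procedures keep their limit laws. A matching lower bound shows that the order of the divergence is optimal.

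## 1. Introduction

The appeal of an additive model is that each component should be no harder to estimate than a function of one variable. Let

$$Y_t=\sum_{j=1}^p m_j(X_t^j)+\epsilon_t,\qquad t=1,2,\dots \tag{1.1}$$

where $p\ge2$, the $X_t\in[0,1]^p$ are iid, and the noise is iid and independent of the covariates. An oracle who knew every component except the $j$th would observe

$$\big(X_t^j,\;m_j(X_t^j)+\epsilon_t\big),\qquad t=1,2,\dots \tag{1.2}$$

and could use any univariate method. Backfitting imitates the oracle by subtracting estimates of the other components (Buja et al., 1989). An estimator has the *oracle property* if this substitution costs nothing to first order.

Batch backfitting recomputes every partial residual whenever a component changes, which is too expensive for a stream. Gu & Lafferty (2012) proposed fixing the partial residuals of each observation on arrival and passing them to a kernel smoother with shrinking bandwidths. In one dimension they showed that the bias of early observations fades quickly enough to give the minimax rate. They gave no analysis of the additive algorithm, where early errors also re-enter through later residuals.

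We show that this feedback can destroy the rate, and we find the exact threshold. We then show that irrevocable residuals can nevertheless be nearly as good as the oracle's. Our algorithm emits partial residuals $R_t^j$ with $O(p)$ operations per observation. Suppose that $R_t^j$ is revealed only when $X_t^j$ falls in a given set $S_t$. For Lipschitz components, the revealed stream satisfies

$$\mathrm{KL}(\text{residual stream}\,\|\,\text{oracle stream})\le C\sum_{t}\frac{|S_t|}{t}. \tag{1.3}$$

The design is unknown, need not be smooth, and may have any dependence short of exact concurvity. Since (1.3) concerns the law of the data, it applies to whatever procedure is run on them.

Earlier oracle results concern particular estimators or classes of estimators. Mammen et al. (1999) prove the property for smooth backfitting, whereas classical backfitting generally has a different bias from the oracle (Opsomer & Ruppert, 1997). Smoothing the residuals of an undersmoothed pilot, an idea we use, appears in Horowitz & Mammen (2004) and Wang & Yang (2007). Newey & Robins (2018) combine undersmoothing with sample splitting. The closest work is Horowitz et al. (2006), who obtain the oracle property and sharp minimax constants in the batch setting for a broad family that includes kernels, splines and series estimators. Gregory et al. (2021) extend this approach to sparse models. Jirak et al. (2026) prove asymptotic equivalence with a Gaussian experiment when the design density is known. In the online setting, Zhang & Simon (2022), Chen & Klusowski (2024) and Zhan (2026) obtain rates for stochastic gradient methods. Yang et al. (2024) give an online smooth backfitting estimator that stores multivariate kernel statistics for several candidate bandwidths. We know of no earlier result, batch or online, that places no condition on the smoother. Sequential processing is what allows this: each residual uses a fit built from earlier data only, so the chain rule for divergence applies.

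Section 2 presents the two algorithms. Section 3 proves the threshold (Theorem 3.1), the divergence bound (Theorem 3.2) and its optimality (Theorem 3.3). Section 4 derives the consequences for univariate smoothers, and Section 5 works through an example.

## 2. Sequential Backfitting

### 2.1. Kernel backfitting

We first state the kernel version of the algorithm of Gu & Lafferty (2012). To exclude boundary effects, we treat $[0,1]$ as a circle for this algorithm. Fix an integer $d\ge2$ and a Lipschitz kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<d$. For $0<c\le 1/2$, put

$$h_t=c\,t^{-1/(2d+1)},\qquad K_t(x)=h_t^{-1}K(x/h_t),\qquad D_t^j(x)=\sum_{i\le t}K_i(X_i^j-x).$$

Write $g^\circ=g-\int g$, and start from $\widehat m_0=0$. Absorbing a residual $r$ into component $j$ and centering gives

$$U_t^j(r)=\Big[\widehat m_{t-1}^j+w_t^j\,(r-\widehat m_{t-1}^j)\Big]^\circ,\qquad w_t^j(x)=\frac{K_t(X_t^j-x)}{\max\{D_t^j(x),1\}}. \tag{2.1}$$

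The maximum only prevents division by zero in the first steps. Let $\bar Y_t$ be the running mean of the responses. Starting from $r=0$, the algorithm sweeps over $j$ with

$$r^j\leftarrow Y_t-\bar Y_t-\sum_{k\ne j}U_t^k(r^k)(X_t^k), \tag{2.2}$$

and then sets $\widehat m_t^j=U_t^j(r^j)$. We allow any positive number of sweeps determined by the covariates seen so far. This includes iterating to the limit whenever the sweep is a contraction, which almost surely holds for all large $t$.

### 2.2. Averaged histogram backfitting

In (2.2), the same curves serve as the final estimate and as the source of residuals. Our algorithm separates these roles. It produces only residuals, and leaves the final smoothing to the user. Below, $g$, $\theta$ and $\bar\theta$ are $p$-tuples of histograms, and "clip" is projection onto $[-A-1,A+1]$.

> **Input:** the stream $(X_t,Y_t)$, a bound $A$, and $\alpha\in(0,1]$ (by default $\alpha=1$).
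>
> Set $g=0$. For each epoch $N=1,2,4,\dots$:
>
> 1. Let $J$ be the least power of two with $J\ge N^{1/(1+\alpha)}$. Set $\theta=\bar\theta=0$, with $J$ equal bins per component.
> 2. For $i=1,\dots,N$ and $t=N+i-1$:
>    - Emit $R_t^j=Y_t-\mathrm{clip}\big(\sum_{k\ne j}g_k(X_t^k)\big)$ for every $j$.
>    - Compute $\eta=Y_t-\sum_k\theta_k(X_t^k)$.
>    - For every $k$, on the bin containing $X_t^k$, add $\eta/p$ to $\theta_k$ and $(1-i/N)\eta/p$ to $\bar\theta_k$.
> 3. Set $g=\bar\theta$.
>
> **Algorithm 1:** Averaged histogram backfitting

The update of $\theta$ shares the residual equally among the components, so that the new point is fitted exactly. This is a randomized Kaczmarz step (Strohmer & Vershynin, 2009). At the end of an epoch, $\bar\theta$ is the average of the iterates $\theta_0,\dots,\theta_{N-1}$, as in Polyak & Juditsky (1992).

The amortized cost is $O(p)$ arithmetic operations per observation. For $\alpha=1$, the memory at time $t$ is $O(p\sqrt t)$ numbers. The algorithm uses no knowledge of the design or of the noise law.

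## 3. Risk Analysis

For $g=(g_1,\dots,g_p)$ write $g_+(x)=\sum_jg_j(x^j)$ and $\|g\|^2=\sum_j\int g_j^2$. Components are identified only up to constants, so we take $m$ in the space

$$H=\Big\{g\in L^2[0,1]^p:\ \textstyle\int g_1=\dots=\int g_p\Big\}.$$

Let $f_j$ and $f_{jk}$ be the marginal and pairwise densities of $X$, and define

$$(Pg)_j(x)=\sum_{k\ne j}\int f_{jk}(x,y)g_k(y)\,dy,\qquad (\Gamma g)_j=f_jg_j+(Pg)_j.$$

Then $\langle g,\Gamma g'\rangle=\mathbb E\,g_+(X)g'_+(X)$, and $\Gamma$ maps into $H$. Concurvity is measured by

$$\lambda=\inf_{g\in H,\ \|g\|=1}\mathbb E\,g_+(X)^2. \tag{3.1}$$

For uniform marginals, $\lambda$ is the variance of the smallest additive principal component of Donnell et al. (1994). If also $p=2$, then $\lambda=1-\rho$, where $\rho$ is the maximal correlation. We write $\mathcal F_t$ for the history up to time $t$ and $\mathbb E_t$ for expectation given $\mathcal F_t$.

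### 3.1. Kernel Backfitting

In this subsection the marginals are uniform, the $f_{jk}$ are Lipschitz on the torus, and $\lambda>0$. Each $m_j$ has $d$ continuous periodic derivatives, and $\epsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$. Put

$$\beta=\frac d{2d+1},\qquad e_t=\widehat m_t-m^\circ,\qquad b=\frac{c^d}{d!}\,m^{(d)}\int u^dK(u)\,du.$$

The minimax rate for $\|e_n\|$ is $n^{-\beta}$. The error lies in the space $H_0$ of tuples with zero integrals. On $H_0$ we have $\Gamma=I+P$ with $P$ compact, and $\lambda\le\Gamma\le p$.

**Lemma 3.1.** *There are events $\Omega_t\in\mathcal F_t$, which almost surely hold for all large $t$, such that for $t\ge t_0$ and on $\Omega_{t-1}$,*

$$e_t=(I-\Gamma/t)\,e_{t-1}+(b_t+\xi_t+\Delta_t)/t. \tag{3.2}$$

*Here $b_t$ is deterministic with $t^\beta b_t\to b$, the term $\Delta_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E_{t-1}\xi_t=0$, and*

$$\|\Delta_t\|\le Ch_t(\|e_{t-1}\|+t^{-\beta}),\qquad \mathbb E_{t-1}\|\xi_t\|^2\le Ch_t^{-1}(1+\|e_{t-1}\|^2). \tag{3.3}$$

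*For every Lipschitz $u\in H_0$,*

$$\mathbb E_{t-1}\big(\langle\xi_t,u\rangle-\epsilon_tu_+(X_t)\big)^2\le C_u(h_t^2+\|e_{t-1}\|^2). \tag{3.4}$$

The proof is in Section A.1. The algorithm is thus a stochastic approximation with gain $1/t$. Such recursions slow down when the drift is weak (Chung, 1954), and here the drift is set by concurvity.

**Theorem 3.1.** *For the algorithm (2.1)–(2.2), the following hold, with limits in probability.*

*(a) If $\lambda>\beta$, then $\|e_n\|=O_P(n^{-\beta})$. For each eigenfunction $u\in H_0$ of $\Gamma$ with eigenvalue $\gamma\ne1$,*
$$n^\beta\langle e_n,u\rangle\to\langle b,u\rangle/(\gamma-\beta).$$

*(b) If $\lambda=\beta$, then $n^\beta e_n/\log n$ converges to the projection of $b$ on the eigenspace of $\lambda$.*

*(c) If $\lambda<\beta$, then $n^\lambda e_n\to W$, where $W$ is a random element of the eigenspace of $\lambda$ and $W\ne0$ almost surely.*

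The oracle's bias is $n^{-1}\sum_{t\le n}b_t=n^{-\beta}\big(b/(1-\beta)+o(1)\big)$. So the oracle property generally fails even in case (a).

*Proof.* Fix a large $T$. For $t>T$, replace $\xi_t$ and $\Delta_t$ in (3.2) by zero once one of $\Omega_T,\dots,\Omega_{t-1}$ has failed. The modified process equals the original on an event whose probability tends to one as $T\to\infty$. It therefore suffices to study the modified process, conditionally on $\mathcal F_T$.

Let $y_t=\mathbb E\|e_t\|^2$, and note that $t^{-2}h_t^{-1}\asymp t^{-1-2\beta}$. For any $0<a<\lambda$ and $T$ large enough, squaring (3.2) gives

$$y_t\le(1-2a/t)\,y_{t-1}+Ct^{-1-2\beta}. \tag{3.5}$$

If $\lambda>\beta$, take $a>\beta$ to get $y_t=O(t^{-2\beta})$. If $\lambda\le\beta$, then

$$y_t\le C(y_T+T^{-2\beta})(T/t)^{2a}, \tag{3.6}$$

with $C$ independent of $T$.

An eigenfunction $u$ with eigenvalue $\gamma\neq 1$ is Lipschitz, because $u=Pu/(\gamma-1)$. Let $\pi_t=(1-\gamma/t)\pi_{t-1}$ for $t>p$, scaled so that $t^\gamma\pi_t\to1$. Then

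$$\frac{\langle e_n,u\rangle}{\pi_n}=\frac{\langle e_T,u\rangle}{\pi_T}+\sum_{t=T+1}^n\frac{\langle b_t+\xi_t+\Delta_t,u\rangle}{t\pi_t}, \tag{3.7}$$

and the $\langle\xi_t,u\rangle$ have bounded variances by (3.4).

*Part (a).* The $b_t$ contribute $n^{-\beta}\big(\langle b,u\rangle/(\gamma-\beta)+o(1)\big)$ to $\langle e_n,u\rangle$. The $\xi_t$ contribute a term with variance $O(n^{-2\gamma}\sum_{t\le n}t^{2\gamma-2})=o(n^{-2\beta})$. The $\Delta_t$ contribute a term with absolute mean $O(n^{-\gamma}\sum_{t\le n}t^{\gamma-1-\beta}h_t)=o(n^{-\beta})$.

*Convergence in (b) and (c).* Since $\lambda<1$ and $P$ is compact, $\lambda$ is an eigenvalue of finite multiplicity. On the orthogonal complement of its eigenspace, $\Gamma\ge\lambda'$ for some $\lambda'>\lambda$. Choose $a$ so close to $\lambda$ that $h_tt^{-a}=O(t^{-\lambda-\delta})$ for some $0<\delta<\lambda'-\lambda$. Then $\mathbb E\|\Delta_t\|^2=O(t^{-2\lambda-2\delta})$.

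Repeat (3.5) on the complement, with a contraction exponent between $\lambda+\delta$ and $\lambda'$. That part of $e_n$ has second moment $O(n^{-2\min(\beta,\lambda+\delta)})$, which is negligible in both cases.

Now take $\gamma=\lambda$ in (3.7). The series of the $\xi_t$ converges almost surely because $\sum t^{2\lambda-2}<\infty$, and the series of the $\Delta_t$ converges absolutely. The series of the $b_t$ converges if $\lambda<\beta$, and equals $(\langle b,u\rangle+o(1))\log n$ if $\lambda=\beta$.

*The limit in (c) is nonzero.* Fix a unit eigenfunction $u$ for $\lambda$. Given the covariates, the algorithm is linear in the responses. Hence $\langle W,u\rangle=W'_T+W_T$, where $W_T$ is the corresponding limit for the responses $\epsilon_t\mathbf 1\{t>T\}$, and $W_T'$ depends only on the covariates and $\epsilon_1,\dots,\epsilon_T$.

Lemma 3.1 applies to this auxiliary run for $t>T$, with $m=0$, $b_t=0$ and $e_T=0$. Its events $\Omega_t$, $t\ge T$, all hold with probability tending to one (see Section A.1). By (3.3) and (3.6), the series of the $\Delta_t$ in (3.7) has absolute mean $O(T^{\lambda-\beta}h_T)=o(T^{\lambda-1/2})$. With (3.4), this gives

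$$W_T=\sum_{t>T}\frac{\epsilon_tu_+(X_t)}{t\pi_t}+o_P(T^{\lambda-1/2}).$$

By Lyapunov's theorem, $T^{1/2-\lambda}W_T$ converges in law to $N\big(0,\sigma^2\lambda/(1-2\lambda)\big)$. So $\mathbb P(W_T=0)\to0$. Given the covariates, $W_T$ is a centered Gaussian variable independent of $W'_T$. Therefore $\mathbb P(\langle W,u\rangle=0)\le\mathbb P(W_T=0)$ for every $T$, and the left side is zero. □

### 3.2. Averaged Histogram Backfitting

We now drop periodicity, uniform marginals and Gaussian noise. Let $\Pi_J$ be the projection onto histograms with $J$ equal bins. We assume the following.

1. **Design.** We have $1/B\le f_j\le B$, $f_{jk}\le B$ and $\lambda\ge1/B$. We call such a design *bounded*. We call it *Lipschitz* if each $f_{jk}$ is also $B$-Lipschitz in each argument.
2. **Components.** We have $\sum_k\|m_k\|_\infty\le A$. For some $0<s\le1$, we have $\|m_k-\Pi_Jm_k\|_2\le AJ^{-s}$ for all $k$ and all powers of two $J$.
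3. **Noise.** It has mean zero, a finite fourth moment and a positive $C^2$ density $q$, with $\int (q')^2/q<\infty$ and $\sup_{|v|\le2A+1}\int q''(y+v)^2/q(y)\,dy<\infty$.

Assumption 3 holds for Gaussian and logistic noise, and for Student noise with more than four degrees of freedom. Define

$$\alpha=s\ \text{ for bounded designs},\qquad \alpha=\min(2s,1)\ \text{ for Lipschitz designs},$$

and run Algorithm 1 with this $\alpha$. The default $\alpha=1$ covers Lipschitz components ($s=1$) under any bounded design. It also covers components of bounded variation ($s=1/2$) under any Lipschitz design. Constants $C$ now depend only on $p,A,B,s$ and $q$.

**Lemma 3.2.** *Let $g$ be the fit used at time $t$, and let $e=g-m$. For every $j$ and $x$,*

$$\mathbb E\,(Pe)_j(x)^2+\mathbb E\|e\|^4\le C\,t^{-2\alpha/(1+\alpha)}. \tag{3.8}$$

The proof is in Section A.2. For $\alpha=1$, the fit itself is only accurate to order $t^{-1/4}$. But the error of the other components, averaged given $X^j$, has the parametric order $t^{-1/2}$.

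Fix $j$ and deterministic measurable sets $S_t\subset[0,1]$, with Lebesgue measures $|S_t|$. Let $Q_S$ be the law of the infinite stream

$$\big(X_t^j,\ R_t^j\,\mathbf 1\{X_t^j\in S_t\}\big)_{t\ge1}.$$

Let $Q_S^*$ be its law when $R_t^j$ is replaced by the oracle response $m_j(X_t^j)+\epsilon_t$.

**Theorem 3.2.** *Under Assumptions 1–3, for every $j$ and every sequence $(S_t)$,*

$$\mathrm{KL}(Q_S\|Q_S^*)\le C\sum_{t\ge1}|S_t|\;t^{-2\alpha/(1+\alpha)}. \tag{3.9}$$

*In particular, (1.3) holds when $\alpha=1$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and on $X_t^j=x$, and write $\mathbb E'$ for this conditional expectation. We have $R_t^j=m_j(x)+\epsilon_t-V$, where $V$ is the error of the clipped sum and is independent of $\epsilon_t$. Let $\bar V=\sum_{k\ne j}e_k(X_t^k)$ be the error before clipping. Since the true sum lies in $[-A,A]$,

$$|V|\le\min(|\bar V|,\,2A+1),\qquad |V-\bar V|\le\max(|\bar V|-1,0)\le\bar V^2.$$

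Moreover, $\mathbb E'\bar V=(Pe)_j(x)/f_j(x)$ and $\mathbb E'\bar V^2\le pB^2\|e\|^2$. Hence

$$|\mathbb E'V|+\mathbb E'V^2\le C\big(|(Pe)_j(x)|+\|e\|^2\big). \tag{3.10}$$

The conditional density of $R_t^j-m_j(x)$ is $\tilde q(y)=\mathbb E'q(y+V)$. By Taylor's formula,

$$\tilde q(y)-q(y)=q'(y)\,\mathbb E'V+\mathbb E'\Big[V^2\int_0^1(1-u)\,q''(y+uV)\,du\Big].$$

Minkowski's inequality in $L^2(dy/q)$ and Assumption 3 give

$$\mathrm{KL}(\tilde q\|q)\le\int\frac{(\tilde q-q)^2}{q}\le C\big(|\mathbb E'V|+\mathbb E'V^2\big)^2.$$

By (3.10) and Lemma 3.2, the expectation of the right side is at most $Ct^{-2\alpha/(1+\alpha)}$, uniformly in $x$.

Under both laws, $X_t^j$ has density $f_j\le B$ and is independent of the past. The response is revealed only on $S_t$. So, given $\mathcal F_{t-1}$, the $t$th pair has expected divergence at most $C|S_t|t^{-2\alpha/(1+\alpha)}$ from its oracle law. Since $Q_S^*$ is a product measure and divergence is convex, conditioning only on the revealed past cannot increase this expectation. The chain rule gives (3.9) for each finite horizon. The divergence of the infinite streams is the supremum over horizons. □

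### 3.3. Optimality

A *residual rule* is any procedure that emits $R_t^1=Y_t-G_t(X_t)$, where the function $G_t$ is determined by the earlier observations and independent randomness. It may use unlimited time and memory. Let $\mathrm{KL}_n$ be the divergence of the law of $(X_t^1,R_t^1)_{t\le n}$ from that of the oracle data (1.2).

**Theorem 3.3.** *Let the noise be $N(0,1)$ and let $B\ge4$. Take the supremum below over all $m$ satisfying Assumption 2, and over either all bounded designs or all Lipschitz designs. With the corresponding $\alpha$, as $n\to\infty$,*

$$\inf_{\text{residual rules}}\ \sup\ \mathrm{KL}_n\ \asymp\ \begin{cases}\log n,&\alpha=1,\\[2pt] n^{(1-\alpha)/(1+\alpha)},&\alpha<1.\end{cases}$$

The upper bound is Theorem 3.2, and the lower bound is proved in Section A.3. Logarithmic divergence thus requires $s=1$ for bounded designs and $s\ge1/2$ for Lipschitz designs. In every case, Algorithm 1 is within a constant factor of the best rule that refits on all past data at each step.

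## 4. Extensions

In this section $\alpha=1$. We turn Theorem 3.2 into statements about estimators.

### 4.1. Arbitrary smoothers

**Corollary 4.1.** *Let $Q$ and $Q^*$ be the laws of the $j$th residual stream and of the oracle stream.*

*(a) If an event $E$ depends only on the pairs with $\kappa n<t\le n$, where $0<\kappa<1$, then*
$$Q(E)\le\frac{C\,(1+\log(1/\kappa))}{\log(1/Q^*(E))}.$$

*(b) Suppose a statistic of the first $n$ pairs uses responses only from a fixed window of length $w_n$. Then its laws under $Q$ and $Q^*$ differ by at most $C\sqrt{w_n(1+\log n)}$ in total variation.*

*(c) If $\sum_t|S_t|/t<\infty$, every property that holds $Q_S^*$-almost surely holds $Q_S$-almost surely.*

*Proof.* For (a), take $S_t=[0,1]$ for $\kappa n<t\le n$ and $S_t=\emptyset$ otherwise, and use $\mathrm{KL}\ge Q(E)\log(1/Q^*(E))-\log2$. Part (b) is Pinsker's inequality. In (c) the divergence is finite, so $Q_S\ll Q_S^*$. □

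By (a), with $\kappa=1/2$, every rate of convergence in probability carries over from the univariate model. Sharp constants carry over as well. Suppose that, with $k$ oracle observations, an estimator has loss at most $r_k$ with probability tending to one, uniformly over some class. Apply it to the last $k_n=\lfloor(1-\kappa_n)n\rfloor$ residuals. If $\kappa_n\to0$ slowly enough, its loss is at most $r_{k_n}$ with probability tending to one. When $r_k$ is regularly varying, $r_{k_n}=(1+o(1))r_n$. The loss function and the estimator are arbitrary.

By (b), any estimator that uses a window of length $o(1/\log n)$ keeps its limit law, with all $n$ residuals in use. Confidence intervals built from that window keep their asymptotic coverage. This includes local medians and bandwidths selected from the data in the window. By (c), laws of the iterated logarithm for recursive estimators with compactly supported kernels and polynomially shrinking bandwidths hold with the oracle's constants.

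### 4.2. Spatially inhomogeneous components

By the standard embeddings, balls of the Besov space $B^r_{a,b}$ with $a\ge1$ and $r>\max(1/a,1/2)$ satisfy Assumption 2 with $s=1/2$. So do balls of functions of bounded variation. Under a Lipschitz design, Corollary 4.1 therefore applies to such components.

Any guarantee in probability for a spatially adaptive smoother in univariate random design regression then holds for each component of (1.1). Examples are wavelet thresholding and variable bandwidth rules of the kind introduced by Lepski et al. (1997). Algorithm 1 itself does not adapt, and the same residuals serve all of these classes.

### 4.3. The sequential kernel estimator

For the univariate estimator of Gu & Lafferty (2012), we can also compare the two estimates on the same sample.

**Corollary 4.2.** *In the setting of Section 3.1, let $\widetilde m_n^j(x)=\sum_{t\le n}K_t(X_t^j-x)R_t^j/D_n^j(x)$, with $R_t^j$ from Algorithm 1. Let $\widetilde m_n^{j*}$ be the same estimator computed from (1.2). For every $\lambda>0$,*

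$$\|\widetilde m_n^j-\widetilde m_n^{j*}\|_2=O_P(n^{-1/2}).$$

*Proof.* The numerators differ by $\sum_tK_t(X_t^j-x)V_t$, with $V_t$ as in the proof of Theorem 3.2. By (3.8) and (3.10), the conditional mean of the $t$th term given $\mathcal F_{t-1}$ has root mean square $O(t^{-1/2})$. These contributions sum to $O(\sqrt n)$. The martingale part has variance at most $C\sum_{t\le n}h_t^{-1}t^{-1/2}=O(n)$. Both bounds are uniform in $x$, and $D_n^j/n\to1$ uniformly by Section A.1. □

## 5. An Example

Take $p=d=2$, a nonnegative symmetric kernel, and the design

$$f_{12}(x,y)=1+2\sum_{k\ge1}\rho^k\cos2\pi k(x-y),\qquad 0<\rho<1.$$

The eigenvalues of $\Gamma$ on $H_0$ are $1\pm\rho^k$. Let $m_1(x)=-m_2(x)=\cos2\pi x$, so that $b$ lies in the eigenspace of $\lambda=1-\rho$.

For $\rho<3/5$, Theorem 3.1 shows that kernel backfitting multiplies the oracle's bias in this direction by $3/(3-5\rho)$. At $\rho=1/2$ the factor is six. For $\rho>2/3$, the squared error decays more slowly than $n^{-2/3}$, the rate of a bivariate smoother that ignores additivity. At $\rho=0.9$ it is of order $n^{-1/5}$. With the residuals of Algorithm 1, the same kernel and bandwidths match the oracle to first order for every $\rho<1$.

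## 6. Summary and Conclusions

Feeding a sequential kernel smoother its own partial residuals preserves the minimax rate when $\lambda>d/(2d+1)$ and loses it when $\lambda<d/(2d+1)$. A separate averaged histogram fit avoids the loss at constant cost per covariate. Its residuals have the smallest possible order of divergence from the oracle's data, which gives an oracle property for every univariate smoother.

The results have limits. Theorem 3.1 treats the kernel version on the circle with uniform marginals, and does not cover local polynomials with boundaries. Theorem 3.2 treats one component at a time and assumes noise independent of the covariates. It transfers statements in probability, in law and almost surely, but the expected value of an unbounded loss needs a separate tail bound. Extensions to heteroscedastic noise and generalized additive models remain open.

## A. Proofs

### A.1. Proof of Lemma 3.1

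**The good events.** Let $\mu=\mathbb EY$ and

$$\Omega_t=\Big\{\max_j\|D_t^j/t-1\|_\infty\le h_t,\ \ |\bar Y_t-\mu|\le t^{-\beta}\Big\}.$$

At a fixed $x$, Bernstein's inequality gives $\mathbb P(|D_t^j(x)-t|>th_t/2)\le2\exp(-th_t^3/C)$. Since $d\ge2$, the quantity $th_t^3$ is a positive power of $t$. The function $D_t^j$ has Lipschitz constant $O(th_t^{-2})$, so a union bound over a grid of polynomial size controls the supremum. The Borel–Cantelli lemma, together with the law of the iterated logarithm for $\bar Y_t$, shows that $\Omega_t$ holds for all large $t$.

For the auxiliary run in the proof of Theorem 3.1, $D_t^j$ is unchanged. Also $\sup_{t\ge T}t^{\beta-1}|\sum_{T<i\le t}\epsilon_i|\to0$ almost surely as $T\to\infty$. The rest of this proof uses only $\Omega_{t-1}$ and the law of the $t$th observation, so it applies to that run too.

**The sweeps.** Write $e=e_{t-1}$, $X=X_t$ and $\omega=1/(th_t)$. On $\Omega_{t-1}$, for large $t$,

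$$t\,w_t^j(x)=K_t(X^j-x)\big(1+\zeta^j(x)+O(\omega)\big).$$

Here $\zeta^j=t/D_{t-1}^j-1$ is $\mathcal F_{t-1}$-measurable, and $\|\zeta^j\|_\infty\le Ch_t$. In particular, $\|w_t^j\|_\infty\le C\omega$, so the sweep is a contraction. Put

$$M=1+|\epsilon_t|+\|e\|+\sum_k|e^k(X^k)|,\qquad\text{so that}\qquad\mathbb E_{t-1}M^2\le C(1+\|e\|^2).$$

By (2.1), $|U_t^k(r)(X^k)-\widehat m_{t-1}^k(X^k)|\le C\omega(|r|+M)$. Also $|\bar Y_t-\bar Y_{t-1}|\le CM/t$. By induction, every iterate of (2.2) is at most $CM$ in absolute value. After any positive number of sweeps, therefore,

$$r^j=Y_t-\bar Y_{t-1}-\sum_{k\ne j}\widehat m_{t-1}^k(X^k)+O(\omega M).$$

**The recursion.** Substituting in (2.1) gives $t(e_t^j-e^j)=[(1+\zeta^j)Z^j+E^j]^\circ$, where

$$Z^j(x)=K_t(X^j-x)\Big\{\epsilon_t+\mu-\bar Y_{t-1}+m_j(X^j)-m_j(x)-e^j(x)-\sum_{k\ne j}e^k(X^k)\Big\}$$

and $|E^j(x)|\le C\omega|K_t(X^j-x)|\,(M+|e^j(x)|)$. Since $\int K_t^2=O(h_t^{-1})$,

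$$\mathbb E_{t-1}\|Z\|^2\le Ch_t^{-1}(1+\|e\|^2),\qquad\mathbb E_{t-1}\|E\|^2\le Ch_t^2t^{-2\beta}(1+\|e\|^2).$$

The second bound uses $\omega h_t^{-1/2}\le Ch_tt^{-\beta}$, which holds for $d\ge2$. Next,

$$\mathbb E_{t-1}Z^j(x)=\mu-\bar Y_{t-1}+b_t^j(x)-e^j(x)-\int K_t(y-x)(Pe)_j(y)\,dy,$$

where $b_t^j(x)=\int K_t(y-x)(m_j(y)-m_j(x))\,dy$. This function has integral zero, and Taylor's formula gives $t^\beta b_t\to b$.

The function $(Pe)_j$ has Lipschitz constant at most $C\|e\|$, so the last integral equals $(Pe)_j(x)+O(h_t\|e\|)$. Centering removes the constant $\mu-\bar Y_{t-1}$. The product $\zeta^j\,\mathbb E_{t-1}Z^j$ has norm at most $Ch_t(\|e\|+t^{-\beta})$. Taking $\xi_t=t(e_t-\mathbb E_{t-1}e_t)$ now proves (3.2) and (3.3).

Finally, pair $(1+\zeta^j)Z^j$ with a Lipschitz $u_j$. The noise term gives $\epsilon_t(u_j(X^j)+O(h_t))$. The other terms, and $\langle E,u\rangle$, have conditional second moment $O(h_t^2+\|e\|^2)$. Subtracting the conditional mean does not increase this moment, which proves (3.4). □

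### A.2. Proof of Lemma 3.2

The claim is trivial at $t=1$. Otherwise $g=\bar\theta$ comes from an epoch of length $N\asymp t$, with $\sqrt N\le J\le N$ and

$$J^{-2\alpha}\asymp(J/N)^2\asymp t^{-2\alpha/(1+\alpha)}. \tag{A.1}$$

Index the observations of that epoch by $i=1,\dots,N$. Write $\Pi=\Pi_J$, let $H_J$ be the histograms in $H$, and let $\Gamma_J$ be $\Pi\Gamma$ restricted to $H_J$. Then $\|\Gamma_J^{-1}\|\le B$. With $\|v\|_1=\sum_k\int|v_k|$, we will repeatedly use

$$\|Pv\|_\infty\le B\|v\|_1\le C\|v\|. \tag{A.2}$$

**Approximation.** Let $\theta^*=\Gamma_J^{-1}\Pi\Gamma m$ and $z=m-\Pi m$. Then $\theta^*-m=\Gamma_J^{-1}\Pi\Gamma z-z$, and $\|z\|\le CJ^{-s}$. Each $z_k$ integrates to zero on every bin. For a Lipschitz design this gives the further bound $\|\Pi\Gamma z\|+\|Pz\|_\infty\le C\|z\|/J$. In both design classes, therefore,

$$\|\theta^*-m\|^2+\|P(\theta^*-m)\|_\infty\le CJ^{-\alpha}. \tag{A.3}$$

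The identity $(\Pi f_k)\,\theta_k^*=\Pi(f_km_k)+\Pi\big(P(m-\theta^*)\big)_k$ shows that $\|\theta^*\|_\infty\le C$. Hence $\nu_i=Y_i-\theta_+^*(X_i)$ has a bounded fourth moment.

**The iterates.** Let $\delta_i\in H_J$ have $k$th component equal to $J$ on the bin of $X_i^k$ and zero elsewhere. Then $\|\delta_i\|^2=pJ$, and $\langle\delta_i,v\rangle=v_+(X_i)$ for $v\in H_J$. The update is

$$\theta_i=\theta_{i-1}+\frac{\eta_i\delta_i}{pJ},\qquad\eta_i=\nu_i-\langle\delta_i,\theta_{i-1}-\theta^*\rangle.$$

Let $L_i=\|\theta_i-\theta^*\|^2$. Expanding the square gives the exact identity

$$L_i=L_i'+\frac{\nu_i^2}{pJ},\qquad L_i'=L_{i-1}-\frac{\langle\delta_i,\theta_{i-1}-\theta^*\rangle^2}{pJ}.$$

Here $0\le L_i'\le L_{i-1}$ and $\mathbb E_{i-1}L_i'\le(1-\frac{\lambda}{pJ})L_{i-1}$. Thus

$$\mathbb EL_i\le\Big(1-\frac\lambda{pJ}\Big)\mathbb EL_{i-1}+\frac CJ,\qquad\mathbb EL_i^2\le\Big(1-\frac\lambda{pJ}\Big)\mathbb EL_{i-1}^2+\frac CJ(1+\mathbb EL_{i-1}).$$

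Since $L_0\le C$, we obtain $\mathbb EL_i^2\le C$ for all $i$. The bound $\langle\delta_i,v\rangle^2\le pJ\|v\|^2$ also gives

$$\mathbb E_{i-1}\eta_i^2\le C(1+L_{i-1}),\qquad\mathbb E\eta_i^4\le C(1+J\,\mathbb EL_{i-1}^2)\le CJ. \tag{A.4}$$

**The influence of one observation.** Let $v_i=\Gamma_J^{-1}\delta_i$, so that $\|v_i\|^2\le CJ$. We claim that $\|v_i\|_1\le C$.

Let $v'$ have components $\delta_{i,k}/\Pi f_k$. Then $\|v'\|_1\le pB$ and $\Pi\Gamma v'=\delta_i+\Pi Pv'$. Add bounded constants with sum zero to the components of $v'$ to obtain $v''\in H_J$. This does not change its image under $\Gamma$, so $\Gamma_J(v''-v_i)=\Pi Pv'$. By (A.2), $\|v''-v_i\|\le C$, which proves the claim. Consequently $\|Pv_i\|_\infty\le C$.

**The average.** We have $\mathbb E_{i-1}[\eta_i\delta_i]=\Gamma_J(\theta^*-\theta_{i-1})$. Summing the updates, as in Polyak & Juditsky (1992) and Bach & Moulines (2013), gives

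$$\bar\theta-\theta^*=-\frac{pJ}N\,\Gamma_J^{-1}\theta_N+\frac1N\sum_{i=1}^Nd_i,\qquad d_i=\eta_iv_i-\mathbb E_{i-1}[\eta_iv_i].$$

The norm of the first term has fourth moment $O((J/N)^4)$. The martingale differences $(Pd_i)_j(x)$ have bounded variance. Hence

$$\mathbb E\,\big(P(\bar\theta-\theta^*)\big)_j(x)^2\le C(J/N)^2+C/N\le C(J/N)^2. \tag{A.5}$$

The Rosenthal–Burkholder inequality for martingales in a Hilbert space (Pinelis, 1994) states that, for an absolute constant $C$,

$$\mathbb E\Big\|\sum_id_i\Big\|^4\le C\,\mathbb E\Big(\sum_i\mathbb E_{i-1}\|d_i\|^2\Big)^2+C\sum_i\mathbb E\|d_i\|^4.$$

By (A.4), the right side is at most $C(N^2J^2+NJ^3)\le CN^2J^2$. So $\mathbb E\|\bar\theta-\theta^*\|^4\le C(J/N)^2$. Together with (A.1), (A.3) and (A.5), this proves (3.8). □

### A.3. Proof of the lower bound in Theorem 3.3

All designs below have density $1+\phi(x^1)\psi(x^2)$, with $\int\phi=\int\psi=0$ and $|\phi\psi|\le1/2$. They have uniform marginals and $\lambda\ge1/2$. Components $m_3,\dots,m_p$ are zero, and we write $R_t=R_t^1$. Here $c$ denotes a positive constant. We use the variational inequality

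$$\mathrm{KL}(Q\|Q^*)\ge\mathbb E_QT-\log\mathbb E_{Q^*}e^T. \tag{A.6}$$

**The logarithmic bound.** Let $\phi(x)=\sqrt2\cos2\pi x$, and take the Lipschitz design $1+\phi(x^1)\phi(x^2)/4$. Put $m_1=\vartheta\phi$ and $m_2=-\vartheta\phi/4$, with $\vartheta$ in an interval $[0,\vartheta_0]$ small enough for Assumption 2. Then $\mathbb E\big(\phi(X^1)-\phi(X^2)/4\big)^2=15/16$.

Compare the parameters $\vartheta$ and $\vartheta'=\vartheta+2/\sqrt N$, and let $\Phi$ be the normal distribution function. For the first $N$ original observations, the total variation distance between the two laws tends to $2\Phi(\sqrt{15/16})-1$. For the oracle pairs with $N/32<t\le N$, it tends to the larger value $2\Phi(\sqrt{31/32})-1$. Neither distance depends on $\vartheta$.

Let $\ell_N(\vartheta)$ be the total variation distance between the residual and oracle laws on this block. The residual block is a function of the first $N$ observations and independent randomness. So data processing and the triangle inequality give $\ell_N(\vartheta)+\ell_N(\vartheta')\ge c$ for large $N$. By Pinsker's inequality, the divergence on the block, averaged over $\vartheta\in[0,\vartheta_0]$, is at least a positive constant.

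Divergence from a product measure is superadditive over disjoint blocks. Summing over $N=32^i\le n$ gives $\sup\mathrm{KL}_n\ge c\log n$.

**A bias–variance inequality.** Now let $\alpha<1$. Let $J$ be the least power of two with $J\ge n^{1/(1+\alpha)}$, and put $\tau=\min(A,1)J^{-s}$. Since $\alpha\le2s$, we have $n\tau^2/J\le1$.

Let $\psi_l$ equal $1$ and $-1$ on the two halves of the $l$th bin, and zero elsewhere. Take $m_1=0$ and $m_2=\sum_l\vartheta_l\psi_l$, with $\vartheta\in\{\pm\tau\}^J$. These functions satisfy Assumption 2.

Put $\bar G=n^{-1}\sum_{t\le n}G_t$ and $\widehat\vartheta_l=J\int\psi_l(x^2)\bar G(x)\,dx$. Under the uniform design, define

$$\mathsf v=\max_\vartheta\frac1n\sum_{t\le n}\mathbb E_\vartheta\int\big(G_t(x)-m_2(x^2)\big)^2dx,\qquad\mathsf b=\max_\vartheta\frac1J\sum_l|\mathbb E_\vartheta\widehat\vartheta_l-\vartheta_l|.$$

Apply (A.6) to $T=u\sum_t(R_t^2-1)$. For $0\le u\le1/4$, its log moment generating function under the oracle law is at most $2nu^2$. Taking $u=\min(\mathsf v,1)/4$ gives

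$$\sup\mathrm{KL}_n\ge n\min(\mathsf v,1)^2/8. \tag{A.7}$$

We may therefore assume that $\mathsf v<\infty$.

We next use a change of expectation argument of the kind in Derumigny & Schmidt-Hieber (2023). If $\vartheta$ and $\vartheta'$ differ only in coordinate $l$, the chi-squared divergence between their data laws is

$$\big(1+(e^{4\tau^2}-1)/J\big)^n-1\le Cn\tau^2/J.$$

Hence $|\mathbb E_\vartheta\widehat\vartheta_l-\mathbb E_{\vartheta'}\widehat\vartheta_l|^2\le C(n\tau^2/J)\operatorname{Var}_\vartheta\widehat\vartheta_l$. By the inequalities of Bessel and Jensen, $J^{-1}\sum_l\mathbb E_\vartheta(\widehat\vartheta_l-\vartheta_l)^2\le\mathsf v$. Since $|\vartheta_l-\vartheta_l'|=2\tau$, averaging over $l$ and $\vartheta$ gives

$$2\tau\le2\mathsf b+C\tau\sqrt{n\mathsf v/J}. \tag{A.8}$$

**Lipschitz designs ($\alpha=2s$).** We have $\mathsf b\le\sqrt{\mathsf v}$ and $n\tau^2/J\le1$, so (A.8) gives $\mathsf v\ge c\tau^2$. By (A.7),

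$$\sup\mathrm{KL}_n\ge cn\tau^4\asymp n^{(1-\alpha)/(1+\alpha)}.$$

**Bounded designs ($\alpha=s$).** We show that a rough design, which the rule cannot learn, exposes the bias $\mathsf b$. Fix $\vartheta$ attaining $\mathsf b$, and put $\psi=\sum_l\operatorname{sign}(\vartheta_l-\mathbb E_\vartheta\widehat\vartheta_l)\,\psi_l$.

Divide $[0,1]$ into $k$ equal cells. For $\omega\in\{\pm1\}^k$, let $\phi_\omega$ equal $\omega_i$ and $-\omega_i$ on the two halves of cell $i$. Consider the design $1+\phi_\omega(x^1)\psi(x^2)/2$ and the statistic $T=\sum_t\phi_\omega(X_t^1)R_t$. Under the oracle law, $T\sim N(0,n)$. So (A.6), applied to multiples of $T$, gives $\mathrm{KL}_n\ge(\mathbb ET)^2/(2n)$. Since $\phi_\omega^2=1$,

$$\frac{\mathbb ET}n=\mathbb E\int\phi_\omega(x^1)(m_2-\bar G)\,dx+\frac12\,\mathbb E\int\psi(x^2)(m_2-\bar G)\,dx. \tag{A.9}$$

Average over uniformly random $\omega$, and let $k\to\infty$ with $n$ fixed. The likelihood ratio of the data, relative to the uniform design, is at most $(3/2)^n$. The average of the first term of (A.9) is therefore at most $(3/2)^n\sqrt{\mathsf v/k}$ in absolute value, and tends to zero.

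The averaged likelihood ratio equals one whenever $X_1^1,\dots,X_n^1$ lie in distinct cells. By dominated convergence, the average of the second term tends to $\mathsf b/2$. Thus

$$\sup\mathrm{KL}_n\ge n\mathsf b^2/8. \tag{A.10}$$

By (A.8), either $\mathsf b\ge\tau/2$ or $\mathsf v\ge cJ/n$. Then (A.10) and (A.7) give

$$\sup\mathrm{KL}_n\ge c\min(n\tau^2,\ J^2/n)\asymp n^{(1-s)/(1+s)}.\qquad\square$$
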